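# Lost Hubs: Limits of Tuning and Thresholding the Graphical Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Thresholding removes false edges from the graphical lasso, but it cannot restore missing ones. We show that this limits every calibration scheme on graphs with hubs. For $n$ standardized samples from a tree on $d$ nodes with absolute edge correlations in $[a,b]\subset(0,1)$, we find a sharp boundary. If $2b-a<1$, the graphical lasso recovers every such tree from $O(\log d)$ samples, whatever its degrees. If $2b-a>1$, there are stars on which it misses at least about half of the edges at every regularization parameter above a constant multiple of $\sqrt{\log(d)/n}+1/d$. The missed fraction approaches one as $b\to1$. For a second family of models, with a bounded number of hubs, we remove the restriction on the parameter: the recall is arbitrarily small along the entire path when $n$ lies between a large multiple of $\log d$ and a small multiple of $d$. The order $d$ is sharp, whereas best-subset regression needs only $O(\log d)$ samples. In both examples, the condition number grows with $d$.

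## 1 Introduction

Genomics, neuroscience, and finance routinely produce data with more variables than observations. Gaussian graphical models summarize such data by a network whose edges mark conditional dependence. The standard estimator of this network is the *graphical lasso* (Yuan and Lin, 2007; Banerjee et al., 2008; Friedman et al., 2008). It depends on a regularization parameter and tends to select spurious edges, so it is natural to calibrate the parameter and then discard small entries.

Laszkiewicz, Fischer, and Lederer (2021) develop such a pipeline, called *thresholded adaptive validation* (thAV). Assuming an entrywise error bound for the graphical lasso, they prove that thAV keeps all sufficiently strong edges. In their simulations, it usually beats the best unthresholded graphical lasso, but its scores are much lower on scale-free trees than on random graphs. Could a better calibration or a better threshold cope with hubs?

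Earlier theory leaves this open. Meinshausen (2008) shows that the graphical lasso can select a false edge however large the sample is. On stars, the irrepresentability condition of Ravikumar et al. (2011) fails beyond correlation $\sqrt2-1$, and its signed version fails beyond $1/2$ (Bogdan et al., 2025). These results concern false edges, which a threshold may remove. Indeed, Wang and Allen (2023) prove that the thresholded graphical lasso is consistent without irrepresentability if the eigenvalues are bounded and the signal is strong enough. Closest to our work are Heinävaara et al. (2016), who report that $\ell_1$-methods perform poorly when many variables depend on a few observed factors. Their evidence consists of simulations and a comparison of terms in the objective.

We prove upper bounds on the recall that hold simultaneously for all thresholds and all regularization parameters in a stated range. The first result identifies a mechanism: above the noise level, the graphical lasso can cut a hub from its *strongest* neighbors. This yields a sharp phase transition for trees. A different construction covers the entire regularization path and shows that even a small constant recall can require a sample size linear in the dimension. We know of no earlier proof of either phenomenon.

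Section 2 fixes the notation and states the results, and Section 3 discusses their scope. All proofs are in the supplement.

## 2 Lower Bounds for the Thresholded Graphical Lasso

We recall the estimator in Section 2.1, treat stars and trees in Section 2.2, and turn to the entire path in Section 2.3.

### 2.1 Brief Review of the Graphical Lasso

Let $\boldsymbol z\sim\mathcal N_d(\boldsymbol 0,\Sigma)$ have unit variances and precision matrix $\Theta:=\Sigma^{-1}$. The edge set $\mathcal E$ consists of the pairs $\{i,j\}$ with $i\ne j$ and $\Theta_{ij}\ne0$. From $n$ independent samples, we form the second-moment matrix $\hat\Sigma$ and its standardized version $S_{ij}:=\hat\Sigma_{ij}/(\hat\Sigma_{ii}\hat\Sigma_{jj})^{1/2}$. For $r>0$, the graphical lasso is
$$
\hat\Theta_r:=\operatorname*{argmin}_{\Omega\succ0}\Big\{\operatorname{tr}[S\Omega]-\log\det[\Omega]+r\sum_{i\ne j}|\Omega_{ij}|\Big\}.
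$$
We call $\varepsilon:=\max_{i,j}|S_{ij}-\Sigma_{ij}|$ the *noise level*. By standard concentration (Ravikumar et al., 2011, Lemma 1), there is a universal $c_0$ such that
$$
\varepsilon\le c_0\sqrt{\log(d)/n}\quad\text{with probability at least }1-1/d.\tag{1}
$$

**Definition 1 (Thresholded Graphical Lasso).** For $r>0$ and $t\ge0$, let $\hat{\mathcal E}_{r,t}$ be the set of pairs $\{i,j\}$ with $i\neq j$ and $|(\hat\Theta_r)_{ij}|>t$. An estimate $\hat{\mathcal E}$ is scored by
$$
\operatorname{recall}(\hat{\mathcal E}):=\frac{|\hat{\mathcal E}\cap\mathcal E|}{|\mathcal E|},\qquad F_1(\hat{\mathcal E}):=\frac{2|\hat{\mathcal E}\cap\mathcal E|}{|\hat{\mathcal E}|+|\mathcal E|}.
$$

Since $F_1\le2\operatorname{recall}/(1+\operatorname{recall})$, it suffices to bound the recall. Our bounds hold at $t=0$. Hence they apply to every rule that only deletes edges, such as thresholding partial correlations or refitting.

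The theory of thAV assumes that, on suitable events,
$$
\ell(\Theta,\hat\Theta_r):=\max_{i\ne j}|\Theta_{ij}-(\hat\Theta_r)_{ij}|\le Cr.\tag{2}
$$
The method selects $\hat r$ from a grid by the scheme of Chichignoud et al. (2016) and uses the threshold $t=\lambda C\hat r$, where $\lambda\in(0,3]$.

### 2.2 Stars and Trees

A *star* has a hub $0$ and leaves $1,\dots,d-1$ that are conditionally independent given the hub. Thus $\Sigma_{0i}=\rho_i$ and $\Sigma_{ij}=\rho_i\rho_j$ for distinct leaves, and $\Theta_{0i}=-\rho_i/(1-\rho_i^2)$. Our first result is deterministic.

**Theorem 2 (Loss of the Strongest Edges).** *Consider a star with $0<\rho_i\le1-\gamma$ for all leaves, where $\gamma>0$. Let $r>0$ satisfy $r\ge4\varepsilon/\gamma$, and let $T$ be the set of leaves $j$ with $\rho_j\ge(1+r)/2+\gamma$. Then*
$$
\sum_{j\in T}|(\hat\Theta_r)_{0j}|\le\frac1{\gamma r}.\tag{3}
$$
*Moreover, every leaf $i$ with $(\hat\Theta_r)_{0i}\ne0$ satisfies*
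$$
\sum_{j\in T}\Big(\rho_i-\rho_j-\frac{4\varepsilon}{\gamma^2r}\Big)_+\le\frac4{\gamma^4r}.\tag{4}
$$

The true edges to $T$ have total weight at least $2|T|/3$, but (3) caps their estimated weight independently of $|T|$. By (4), an edge is estimated as exactly zero once many leaves in $T$ are noticeably *weaker* than it.

For example, let the $\rho_i$ be equally spaced in $[0.6,0.9]$ and let $r\le0.1$. Taking $\gamma=0.05$ in (4) shows that only the weakest $O(\sqrt{d/r}+d\varepsilon/r)$ leaves can remain attached to the hub.

When they are numerous and slightly unequal, edges with correlation near $\rho$ therefore survive only in the approximate window $2\rho-1<r<\rho$. The next theorem shows that the overlap of these windows decides whether all trees can be recovered.

**Theorem 3 (Phase Transition for Trees).** *Fix $0<a\le b<1$, and consider models whose graph is a tree with $|\Sigma_{ij}|\in[a,b]$ on all edges.*

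1. *Suppose that $2b-a<1$, and fix $r$ with $\max\{0,2b-1\}<r<a$. For every such model, $\hat{\mathcal E}_{r,0}=\mathcal E$ whenever*
$$\varepsilon<\min\{a-r,\ r(1+r-2b)/2\}.$$

2. *Suppose that $2b-a>1$, and put $L:=\lceil\log_2\frac{1-a}{1-b}\rceil\ge2$. For every $\eta\in(0,1)$, there is a constant $K=K(a,b,\eta)$ and, for each $d\ge K$, a star in this class such that, for every sample,*
$$
\operatorname{recall}(\hat{\mathcal E}_{r,t})\le\frac1L+\eta\qquad\text{for all }r\ge K(\varepsilon+1/d)\text{ and }t\ge0.
$$

By (1), part 1 needs only $O(\log d)$ samples, so large degrees alone do no harm. Its proof verifies the closed-form solution of Fattahi and Sojoudi (2019). The main contribution is part 2, which shows that thresholding cannot extend this range as long as $r\ge K(\varepsilon+1/d)$.

The boundary belongs to the estimator and not to the statistical problem. A non-adjacent pair is less correlated than each edge on its path, by at least $a(1-b)$ in absolute value. Hence the maximum spanning tree of Chow and Liu (1968) is correct whenever $\varepsilon<a(1-b)/2$, on both sides of the boundary.

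The grid of Laszkiewicz et al. (2021) lies above $0.05$. Once $d$ and $n/\log d$ are large, part 2 covers this whole grid with probability at least $1-1/d$. For $[a,b]=[0.5,0.9]$, thAV then has recall at most $1/3+\eta$ for every $C$ and $\lambda$, and more data do not help. Also, a true edge is set to zero at each grid point, so (2) can hold there only if $Cr\ge a/(1-a^2)$.

### 2.3 The Entire Regularization Path

One might hope to escape by choosing $r$ below the noise level and leaving the selection to the threshold. In general, this fails too.

**Theorem 4 (Linear Sample Complexity).** *For every $\eta\in(0,1)$, there are constants $H$ and $K$ and, for each $d\ge K$, a model with the following properties. Every edge contains one of $H$ hubs, the non-zero entries of $\Theta$ between hubs and other nodes have absolute value at least $1/K$, and:*

1. *If $K\log d\le n\le d/K$, then with probability at least $1-1/d$,*
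$$\operatorname{recall}(\hat{\mathcal E}_{r,t})\le\eta\qquad\text{for all }r>0\text{ and }t\ge0.$$
2. *If $n\ge Kd$, then with probability at least $1-\eta$, some pair $(r,t)$ achieves $F_1(\hat{\mathcal E}_{r,t})\ge1-\eta$.*
3. *If $n\ge K\log d$, then with probability at least $1-1/d$, nodewise best-subset regression, with tuning constants that depend only on $\eta$, achieves $F_1\ge1-K/d$.*

Part 2 is attained as $r\to0$, that is, by thresholding $S^{-1}$. On these models, regularization thus improves the sample size by at most a constant factor, even if $r$ and $t$ are chosen with knowledge of the true graph.

The proof of part 1 rests on one observation: the subgradient of the penalty must be positive semidefinite on the kernel of $S$. This forbids certain sign patterns on the edges to pairs of hubs. We arrange the hubs so that a node can avoid these patterns only by dropping almost all of its edges.

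## 3 Discussion and Conclusion

Calibration and thresholding succeed only if some point of the graphical lasso path contains most of the true edges. We have shown that hubs can destroy this property. On stars, edges of different strengths require disjoint ranges of $r$ above the noise level. With a bounded number of hubs, the entire path can miss nearly the whole graph. Guarantees such as those for thAV therefore cannot be extended to these models by a better choice of $r$ or $t$.

The results have limitations. Theorem 3 does not cover the boundary case $2b-a=1$, and we do not claim that $1/L$ is optimal. We also do not know whether its restriction on $r$ can be dropped when $n\ll d$; the models in Theorem 4 are not trees. The constants are large, extremely so in Theorem 4, so the results do not predict scores in moderate dimensions.

It would be interesting to extend Theorem 2 from stars to the hubs of preferential attachment trees, and to determine how much recall can be regained by combining several points of the path.

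## References

Banerjee, O., El Ghaoui, L., and d'Aspremont, A. (2008). Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *JMLR* 9.

Bogdan, M., Chojecki, A., Hejný, I., Kołodziejek, B., and Wallin, J. (2025). Identifying network hubs with the partial correlation graphical LASSO. arXiv:2508.12258.

Chichignoud, M., Lederer, J., and Wainwright, M. (2016). A practical scheme and fast algorithm to tune the lasso with optimality guarantees. *JMLR* 17.

Chow, C. and Liu, C. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inform. Theory* 14.

Fattahi, S. and Sojoudi, S. (2019). Graphical lasso and thresholding: equivalence and closed-form solutions. *JMLR* 20.

Friedman, J., Hastie, T., and Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics* 9.

Heinävaara, O., Leppä-aho, J., Corander, J., and Honkela, A. (2016). On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation. arXiv:1603.02532.

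Kleitman, D. (1966). On a combinatorial conjecture of Erdős. *J. Combin. Theory* 1.

Laszkiewicz, M., Fischer, A., and Lederer, J. (2021). Thresholded adaptive validation: tuning the graphical lasso for graph recovery. *AISTATS*.

Meinshausen, N. (2008). A note on the Lasso for Gaussian graphical model selection. *Statist. Probab. Lett.* 78.

Muirhead, R. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Ravikumar, P., Wainwright, M., Raskutti, G., and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.* 5.

Slawski, M. and Hein, M. (2015). Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. *Linear Algebra Appl.* 473.

Wainwright, M. (2019). *High-Dimensional Statistics*. Cambridge University Press.

Wang, M. and Allen, G. (2023). Thresholded graphical lasso adjusts for latent variables. *Biometrika* 110.

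Wojtaszczyk, P. (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.* 10.

Yuan, M. and Lin, Y. (2007). Model selection and estimation in the Gaussian graphical model. *Biometrika* 94.

---

## A Supplementary Theory

Throughout, we write $\Omega:=\hat\Theta_r$ and $W:=\Omega^{-1}$. The graphical lasso is the unique positive definite matrix that satisfies the optimality conditions (Ravikumar et al., 2011, Lemma 3)
$$
W=S+rZ,\qquad Z_{ii}=0,\qquad|Z_{ij}|\le1,\qquad Z_{ij}=\operatorname{sign}(\Omega_{ij})\ \text{ if }i\ne j,\ \Omega_{ij}\ne0.\tag{S1}
$$

### A.1 The Graphical Lasso on a Star

**Required definitions.** We use the row-wise regression view of Banerjee et al. (2008). Choose unit vectors $w_i$ with Gram matrix $W$. Put
$$B_{ik}:=-\Omega_{ik}/\Omega_{ii},\qquad p_i:=\sum_{k\ne i}B_{ik}w_k.$$
Since $\Omega W=I$,
$$
\langle w_i-p_i,w_k\rangle=\mathbb 1\{i=k\}/\Omega_{ii}.\tag{S2}
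$$
So $p_i$ is the projection of $w_i$ onto the span of the other vectors, and $\Omega_{ii}\ge1$. By (S1),
$$
\|p_i\|^2=\langle p_i,w_i\rangle=\sum_{k\ne i}\big(B_{ik}S_{ik}-r|B_{ik}|\big).\tag{S3}
$$
In particular, node $i$ is isolated in the estimate if $|S_{ik}|\le r$ for all $k\ne i$.

For the rest of this subsection, we work under the assumptions of Theorem 2. For a leaf $i$, we put $x_i:=W_{0i}=\langle p_i,w_0\rangle$, and we call $i$ *attached* if $\Omega_{0i}\ne0$.

**Lemma 5 (Signs).** *Every leaf satisfies $\|p_i\|^2\le\rho_ix_i$, and all off-diagonal entries of $\Omega$ are non-positive.*

*Proof.* For $k\ne i$, we have $\Sigma_{ik}=\rho_i\Sigma_{0k}$, and hence
$$|S_{ik}-\rho_iW_{0k}|\le\varepsilon+(1-\gamma)(r+\varepsilon)\le r.$$
Subtracting $\rho_ix_i=\sum_{k\ne i}B_{ik}\rho_iW_{0k}$ from (S3) proves the first claim. Since $x_i\le\|p_i\|$, it follows that $x_i\le\|p_i\|\le\rho_i$.

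A positive off-diagonal entry $\Omega_{ij}$ would force $W_{ij}=S_{ij}+r>\Sigma_{ij}$. For a pair containing the hub, this contradicts $x_i\le\rho_i$. For two leaves, we would have $B_{ij}<0$, and (S2) would give the contradiction
$$W_{ij}=\langle p_i,w_j\rangle=\langle p_i,p_j\rangle+B_{ij}/\Omega_{jj}<\rho_i\rho_j.\qquad\square$$

Thus $\Omega$ is an M-matrix, and we can use the classical positivity properties of such matrices (see, e.g., Slawski and Hein, 2015). A positive definite matrix with non-positive off-diagonal entries has an entrywise non-negative inverse. For a set $A$ of nodes, the matrices $(\Omega_{A^cA^c})^{-1}$ and $-(\Omega_{A^cA^c})^{-1}\Omega_{A^cA}$ are therefore non-negative. In geometric terms:

> **(P)** If the vectors $w_i$ are projected onto $\operatorname{span}\{w_k:k\in A\}$, then all coefficients are non-negative, and so are all inner products between residuals.

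Next, (S1) and Lemma 5 give, for all leaves $j,k$ (possibly equal),
$$
x_j\ge\rho_j-r-\varepsilon,\qquad W_{jk}\ge\rho_j\rho_k-r-\varepsilon.\tag{S4}
$$
On estimated edges, these bounds are nearly attained:
$$
x_j\le\rho_j-r+\varepsilon\ \text{ if }\Omega_{0j}\ne0,\qquad W_{jk}\le\rho_j\rho_k-r+\varepsilon\ \text{ if }j\ne k,\ \Omega_{jk}\ne0.\tag{S5}
$$
We may assume that $T\ne\emptyset$, so that $r<1$ and $\varepsilon\le\gamma/4$. For $j\in T$, we have $\rho_j-r\ge1-\rho_j+2\gamma\ge3\gamma$, and hence $x_j\ge2\gamma$.

**Comparing two leaves.** The key step is that an attached leaf forces the weaker leaves in $T$ to place weight on the hub.

**Lemma 6 (Comparison).** *If $i$ is attached and $j\in T$, then*
$$\rho_i-\rho_j\le\frac{4\varepsilon}{\gamma^2r}+\frac{4|\Omega_{0j}|}{\gamma^3}.$$

*Proof.* Put $\omega:=B_{j0}\in[0,|\Omega_{0j}|]$. The claim is trivial unless $\rho_i>\rho_j$ and $\omega\le\gamma$, so assume both. Let $A$ be the set of leaves $k\ne j$ with $\Omega_{jk}\ne0$. Let $q=\sum_{k\in A}\beta_kw_k$ be the projection of $w_0$ onto their span, and put $v:=w_0-q$. By (P), $\beta_k\ge0$ and $\langle v,w_i\rangle\ge0$.

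The vector $p_j-\omega w_0$ lies in this span, and $v$ is orthogonal to $w_j-p_j$ by (S2). Hence $\langle v,w_j\rangle=\omega\|v\|^2$, and so
$$
\langle q,w_i\rangle\le x_i,\qquad\langle q,w_j\rangle=x_j-\omega\|v\|^2.\tag{S6}
$$
Since $W_{kj}\le1$ and $\|v\|\le1$, this implies $\sum_k\beta_k\ge x_j-\omega\ge\gamma$.

The component of $p_j-x_jw_0$ orthogonal to the span is $(\omega-x_j)v$. Lemma 5 and (S4) therefore give
$$
(x_j-\omega)^2\|v\|^2\le\|p_j-x_jw_0\|^2=\|p_j\|^2-x_j^2\le x_j(\rho_j-x_j)\le2rx_j.
$$
As $\omega\le x_j/2$, we obtain $\|v\|^2\le8r/x_j\le4r/\gamma$.

Now consider
$$Q:=(\rho_j-r)\langle q,w_i\rangle-(\rho_i-r)\langle q,w_j\rangle.$$
Both factors in parentheses lie in $(0,1)$. Combining (S6) with (S5) for $x_i$ and (S4) for $x_j$ gives
$$Q\le2\varepsilon+4\omega r/\gamma.$$
For a lower bound, expand $q$ and use (S4) for $W_{ki}$ and (S5) for $W_{kj}$. The identity
$$
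(\rho_j-r)(\rho_k\rho_i-r)-(\rho_i-r)(\rho_k\rho_j-r)=r(\rho_i-\rho_j)(1-\rho_k)
$$
then yields
$$Q\ge\big(\gamma r(\rho_i-\rho_j)-2\varepsilon\big)\sum_{k\in A}\beta_k.$$
Hence $\gamma r(\rho_i-\rho_j)\le2\varepsilon+2\varepsilon/\gamma+4\omega r/\gamma^2$, which proves the claim. $\square$

**Proof of Theorem 2.** For (3), we may assume that some $j\in T$ is attached. The identities $(\Omega W)_{0j}=0$ and $(\Omega W)_{00}=1$, together with Lemma 5, give
$$
\sum_{k\ge1}|\Omega_{0k}|\,(W_{kj}-x_kx_j)=x_j\le1.
$$
All terms are non-negative by (P) with $A=\{0\}$. If $k\in T$ is attached, then (S4) and (S5) give
$$
\begin{aligned}
W_{kj}-x_kx_j&\ge\rho_j\rho_k-r-(\rho_j-r)(\rho_k-r)-3\varepsilon\\
&=r(\rho_j+\rho_k-1-r)-3\varepsilon\ \ge\ \gamma r.
\end{aligned}
$$
This proves (3). By Lemma 6, the $j$th summand in (4) is at most $4|\Omega_{0j}|/\gamma^3$. So (4) follows from (3). $\square$

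### A.2 The Phase Transition for Trees

**Proof of Theorem 3, part 1.** Changing the signs of variables does not affect the estimated graph. We may thus assume that all edge correlations $\rho_e$ are positive. Put $s:=r+\varepsilon<a$ and $x_e:=S_e-r$. Since $\varepsilon<r$, we have $0<\rho_e-s\le x_e\le\rho_e$.

Let $\tilde W_{ij}$ be the product of the $x_e$ along the path from $i$ to $j$. This is the correlation matrix of a Gaussian model on the same tree. It is positive definite, and the off-diagonal entries of its inverse equal $-x_e/(1-x_e^2)<0$ on edges and zero elsewhere. So $\tilde W$ satisfies (S1) on the diagonal and on the edges.

Now let $i$ and $j$ be joined by a path of length $l\ge2$. The difference $\prod\rho_e-\prod(\rho_e-s)$ along this path increases in each $\rho_e$. Since $0<2b-s\le2b-r<1$,
$$
0\le\Sigma_{ij}-\tilde W_{ij}\le b^l-(b-s)^l\le s(2b-s)^{l-1}\le s(2b-r).
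$$
Hence $|S_{ij}-\tilde W_{ij}|\le r(2b-r)+2\varepsilon\le r$. All conditions in (S1) hold, and $\hat\Theta_r=\tilde W^{-1}$. $\square$

**Proof of Theorem 3, part 2.** By the definition of $L$, the number $\kappa:=(\frac{1-a}{1-b})^{1/(L-1)}$ exceeds $2$. Define $\sigma_l\in[a,b]$ by $1-\sigma_l=(1-b)\kappa^{l-1}$ for $l=1,\dots,L$. Then $\sigma_{l+1}<2\sigma_l-1$, so the closed intervals $[2\sigma_l-1,\sigma_l]$ are disjoint. By continuity, there are $a\le a_l<b_l\le b$ and $\gamma\in(0,1-b]$ such that the intervals
$$J_l:=[\,2a_l-1-2\gamma,\ b_l+\gamma\,]$$
are still disjoint.

For each $l$, give correlation $a_l$ to $N:=\lfloor\eta(d-1)/(2L)\rfloor$ leaves. Split the other leaves as evenly as possible into $L$ groups, and give correlation $b_l$ to group $l$. For $K$ large and $d\ge K$, we have $N\ge\eta d/(8L)$.

Let $r\ge K(\varepsilon+1/d)$ with $K\ge4/\gamma$. If $r\ge1$, the estimated graph is empty by (S3). Otherwise $\varepsilon\le\gamma$, and we claim that group $l$ has no attached leaf unless $r\in J_l$.

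- If $r>b_l+\gamma$, then each leaf $i$ of the group has $|S_{ik}|\le b_l+\varepsilon<r$ for all $k\ne i$. It is isolated by (S3).
- If $r<2a_l-1-2\gamma$, then the $N$ leaves with correlation $a_l$ belong to $T$. By (4), an attached leaf in group $l$ would imply
$$N\Big(b_l-a_l-\frac4{\gamma^2K}\Big)\le\frac4{\gamma^4r}\le\frac{4d}{\gamma^4K}.$$
This is false for $K$ large.

At most one interval $J_l$ contains $r$. The number of attached leaves is therefore at most $LN+(d-1)/L+1\le(1/L+\eta)(d-1)$. $\square$

### A.3 A Model on Which the Entire Path Fails

We use three standard tail bounds (Wainwright, 2019, Chapters 2 and 6).

- **(T1)** $\mathbb P(|\chi^2_n/n-1|>x)\le2e^{-nx^2/8}$ for $0<x<1$.
- **(T2)** For $n\le m$, a standard Gaussian $n\times m$ matrix has operator norm at most $3\sqrt m$ with probability at least $1-e^{-m/2}$.
- **(T3)** If $f$ is $1$-Lipschitz for the Hamming distance on $\{\pm1\}^M$, then each of the events $\pm(f-\mathbb Ef)\ge x>0$ has uniform probability at most $e^{-2x^2/M}$.

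**Construction.** Put $\tau:=1/100$. Choose $M$ with $2e^{-\tau^4M/8}\le\eta/4$, and let $H:=2^M$. Let $\xi\sim\mathcal N_M(\boldsymbol0,I)$, and let all variables $g$ below be standard normal and independent of each other and of $\xi$. The hubs are
$$
h_u:=\sqrt{1-\tau^2}\,\langle u,\xi\rangle/\sqrt M+\tau g_u,\qquad u\in\{\pm1\}^M.
$$
A *clash* is a quadruple $(u,s,u',s')$ with $u\ne u'$, signs $s,s'\in\{\pm1\}$, and
$$\langle su,s'u'\rangle\le-(1-\tau^2)M.$$
There are at most $4H^2$ clashes. For each of them, $(sh_u+s'h_{u'})/2$ has variance at most $(1-(1-\tau^2)^2)/2\le\tau^2$. Let $\mathcal Y$ consist of these variables and of $y_0:=H^{-1/2}\sum_uh_u$. Since $\sum_uu=0$, the variance of $y_0$ is $\tau^2$.

Put $m:=\lfloor\eta d/(8|\mathcal Y|+8)\rfloor$. Besides the hubs, the model has the following groups of nodes:

- for each $y\in\mathcal Y$, a group of $m$ *proxies* $z_i=y/(2\tau)+\sigma_yg_i$, where $\sigma_y^2\in[3/4,1]$ makes the variance one;
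- a group of $m$ *isolated nodes* $z_i=g_i$;
- a group of $D$ *ordinary nodes* $z_i=y_0+\sqrt{1-\tau^2}\,g_i$, which brings the total to $d$.

For large $d$, we have $d-D\le\eta d/4$, so $D\ge d/2$. The covariance matrix is positive definite because each node has its own noise term.

Given the hubs, the other nodes are independent, so every edge contains a hub. For a hub $u$ and a non-hub $i$, the entry $-\Theta_{ui}$ is the coefficient of $h_u$ in $z_i$ divided by the noise variance of $z_i$. These entries take finitely many values that do not depend on $d$. Let $\theta\in(0,1]$ be a lower bound on their non-zero absolute values. Each ordinary node is adjacent to all hubs, so $|\mathcal E|\ge HD$.

**Cheap representations.** For a variable $y$, let $\mathbf y\in\mathbb R^n$ be its vector of observations. Define $\nu_i:=\|\mathbf z_i\|_2/\sqrt n$, $\phi:=\eta/(16H^2)$, and
$$
\|\mathbf x\|_*:=\inf\Big\{\|f\|_1:\ \sum_if_i\mathbf z_i=\mathbf x\Big\},
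$$
where the sum runs over all nodes. The next lemma relies on the $\ell_1$-quotient property of Gaussian matrices (see Wojtaszczyk, 2010). We include a proof of the version that we need.

**Lemma 7 (Typical Data).** *If $K$ is large, $d\ge K$, and $K\log d\le n\le d/K$, then the following hold together with probability at least $1-1/d$:*

1. *$|\nu_i^2-1|\le\tau$ for all nodes $i$;*
2. *$\|\mathbf y\|_*\le3\tau$ for all $y\in\mathcal Y$;*
3. *$\big\||I|^{-1}\sum_{i\in I}\mathbf z_i\big\|_*\le4\tau$ for every set $I$ of at least $\phi D$ ordinary nodes.*

*Proof.* For large $K$, we have $n\le m\le D$. By (T1), claim 1 fails with probability at most $2de^{-n\tau^2/8}$. By (T2), except with probability $(|\mathcal Y|+2)e^{-m/2}$, the matrix of noise vectors $\mathbf g_i$ of each group has operator norm at most three times the square root of the group size.

Put $R:=3/(\tau\sqrt\phi)$ and $\psi:=\mathbb P(|g|\ge R+1)$. Take a $(\sqrt\psi/5)$-net of the unit sphere in $\mathbb R^n$ with at most $(15/\sqrt\psi)^n$ points. By Chernoff's bound, except with probability $(15/\sqrt\psi)^ne^{-\psi m/8}$, each net point $\mathbf x'$ satisfies $|\langle\mathbf g_i,\mathbf x'\rangle|\ge R+1$ for at least $\psi m/2$ isolated nodes $i$. Since $m$ is of order $d$, the three failure probabilities sum to at most $1/d$ for large $K$.

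Let $\mathbf x$ be a unit vector and $\mathbf x'$ a nearest net point. Summing over the isolated nodes gives
$$\sum_i\langle\mathbf g_i,\mathbf x-\mathbf x'\rangle^2\le9m\psi/25<\psi m/2.$$
So some isolated node has $|\langle\mathbf g_i,\mathbf x\rangle|\ge R$. By the separation theorem, the convex hull of the vectors $\pm\mathbf g_i$ of the isolated nodes contains the ball of radius $R$. That is, $\|\mathbf x\|_*\le\|\mathbf x\|_2/R$ for all $\mathbf x\in\mathbb R^n$.

Let $\bar{\mathbf g}$ be the average of the noise vectors over at least a fraction $\phi$ of any group. The operator norm bound gives $\|\bar{\mathbf g}\|_2\le3/\sqrt\phi$, so $\|\bar{\mathbf g}\|_*\le\tau$.

Averaging over the proxies of $y$ gives $\mathbf y=2\tau(\bar{\mathbf z}-\sigma_y\bar{\mathbf g})$ with $\|\bar{\mathbf z}\|_*\le1$, which proves claim 2. The average in claim 3 equals $\mathbf y_0+\sqrt{1-\tau^2}\,\bar{\mathbf g}$, so that claim follows as well. $\square$

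**Forbidden sign patterns.** An ordinary node $i$ *shows* the clash $(u,s,u',s')$ if $\operatorname{sign}(\Omega_{ui})=s$ and $\operatorname{sign}(\Omega_{u'i})=s'$.

**Lemma 8 (Clashes Are Rare).** *On the event of Lemma 7, for every $r>0$, each clash is shown by fewer than $\phi D$ ordinary nodes.*

*Proof.* Suppose that $\sum_iv_i\mathbf z_i=0$. Then $\tilde v:=(\nu_iv_i)_i$ lies in the kernel of $S$, so $r\tilde v^\top Z\tilde v=\tilde v^\top W\tilde v\ge0$. Since $|\nu_i\nu_j-1|\le\tau$, it follows that
$$
v^\top Zv\ge-\tau\|v\|_1^2.\tag{S7}
$$

Now suppose that all nodes of a set $I$ with $|I|\ge\phi D$ show the clash $(u,s,u',s')$. With the standard basis vectors $e_i$, put
$$\mu:=(se_u+s'e_{u'})/2,\qquad\mu':=|I|^{-1}\sum_{i\in I}e_i.$$
By (S1), $\mu^\top Z\mu'=1$ and $\mu'^\top Z\mu'\le1$. Since $Z$ has zero diagonal, $\mu^\top Z\mu\le1/2$. Hence
$$(\mu-\mu')^\top Z(\mu-\mu')\le-1/2.$$
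By claims 2 and 3 of Lemma 7, there is an $f$ with $\|f\|_1\le7\tau$ such that $v:=\mu-\mu'-f$ satisfies $\sum_iv_i\mathbf z_i=0$. For this vector,
$$v^\top Zv\le-1/2+28\tau+49\tau^2<-0.2.$$
But (S7) gives $v^\top Zv\ge-\tau(2+7\tau)^2>-0.05$, a contradiction. $\square$

**Proof of Theorem 4, part 1.** Work on the event of Lemma 7, and fix any $r>0$. By Lemma 8, at most $4H^2\phi D=\eta D/4$ ordinary nodes show a clash. For any other ordinary node $i$, put
$$A:=\{\operatorname{sign}(\Omega_{ui})\,u:\ \Omega_{ui}\ne0\}\subset\{\pm1\}^M.$$
In the estimate, node $i$ is adjacent to at most $2|A|$ hubs.

The set $A$ contains no nearly antipodal pair. Such sets are small (Kleitman, 1966), and the following standard argument suffices. Assume that $A\ne\emptyset$. Any $x,x'\in A$ satisfy $\langle x,x'\rangle>-(1-\tau^2)M$. So the Hamming distance to $A$ vanishes on $A$ and exceeds $\tau^2M/2$ on $-A$. On one of these two equally large sets, it therefore deviates from its mean by at least $\tau^2M/4$ in a fixed direction. By (T3),
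$$2|A|\le2He^{-\tau^4M/8}\le\eta H/4.$$

At most $H(d-D)\le\eta HD/2$ true edges contain no ordinary node. Altogether,
$$|\hat{\mathcal E}_{r,0}\cap\mathcal E|\le\frac{\eta HD}4+\frac{\eta HD}4+\frac{\eta HD}2\le\eta|\mathcal E|.\qquad\square$$

### A.4 Remaining Proofs

In both proofs, we use that $1-F_1$ is at most the number of misclassified pairs divided by $|\mathcal E|\ge Hd/2$.

**Proof of Theorem 4, part 2.** Put $n':=n-d+1\ge n/2$ and $\tilde\Theta:=(n'/n)\hat\Sigma^{-1}$. For fixed $v\ne0$, the ratio $v^\top\Theta v/v^\top\tilde\Theta v$ is distributed as $\chi^2_{n'}/n'$ (Muirhead, 1982, Theorem 3.2.12). Apply this to $v=e_i/\sqrt{\Theta_{ii}}\pm e_j/\sqrt{\Theta_{jj}}$ for $i\neq j$. By (T1) and polarization,
$$
\mathbb P\Big(|\tilde\Theta_{ij}-\Theta_{ij}|>x\sqrt{\Theta_{ii}\Theta_{jj}}\Big)\le4e^{-nx^2/64},\qquad0<x\le1.
$$
Call a pair with at most one hub *bad* if $|\tilde\Theta_{ij}-\Theta_{ij}|>\theta/4$. The diagonal entries of $\Theta$ are at least one. They are at most $4/3$ at non-hubs and $O(d)$ at hubs. So for some $c=c(\eta)>0$, the expected number of bad pairs is at most $4d^2e^{-cn}+4Hde^{-cK}$.

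For large $K$, Markov's inequality and (T1) show that, with probability at least $1-\eta$, there are at most $\eta Hd/4$ bad pairs and $|\nu_i^2-1|\le\tau$ for all $i$. By (S1), $(\hat\Theta_r)_{ij}$ tends to $(S^{-1})_{ij}=(n/n')\nu_i\nu_j\tilde\Theta_{ij}$ as $r\to0$. For small $r$, the threshold $t:=n\theta/(2n')$ therefore misclassifies only bad pairs and pairs of hubs. Their number is at most $\eta Hd/4+H^2\le\eta Hd/2$. $\square$

**Proof of Theorem 4, part 3.** For a node $i$ and a set $A\not\ni i$ with $|A|\le H$, let
$$V_i(A):=1-\Sigma_{iA}(\Sigma_{AA})^{-1}\Sigma_{Ai}$$
be the residual variance, and define $\hat V_i(A)$ in the same way from $S$. We have $V_i(A)\ge1/\Theta_{ii}$, with equality exactly when $A$ contains all neighbors of $i$.

As $d$ varies, only finitely many distinct principal submatrices of $\Sigma$ of size at most $H+1$ occur, and all are positive definite. This has two consequences. First, there is a $\Delta>0$ such that $V_i(A)\ge1/\Theta_{ii}+\Delta$ whenever $i$ is not a hub and $A$ omits one of its neighbors. Second, there is an $\varepsilon_0>0$ such that $\varepsilon\le\varepsilon_0$ implies $|\hat V_i(A)-V_i(A)|<\Delta/(4H)$ for all $i$ and $A$. Both constants depend only on $\eta$.

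Join each node $i$ to a set $A$ that minimizes $\hat V_i(A)+\Delta|A|/(2H)$ subject to $|A|\le H$. For a non-hub, the true neighborhood minimizes the population version of this criterion with a margin of at least $\Delta/(2H)$. It is thus selected whenever $\varepsilon\le\varepsilon_0$. By (1), this event has probability at least $1-1/d$ for large $K$. On it, the hubs contribute at most $H^2$ false edges, and at most $H^2$ edges between hubs are missed. Hence $F_1\ge1-4H/d$. $\square$
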